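\documentclass[journal, onecolumn, 11pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\Del}{\mathbf{\Delta}}
\newcommand{\Ph}{\mathbf{\Phi}}
\newcommand{\Jhat}{\widehat{\mathbf{J}}}
\newcommand{\Et}{\widetilde{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CRB}{\mathrm{CRB}}
\newcommand{\AMSE}{\mathrm{AMSE}}
\newcommand{\Risk}{\mathrm{Risk}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Critical Dimension for Distributed Estimation of Gaussian Graphical Models Is Four}
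\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the concentration matrix of a Gaussian graphical model can be estimated as accurately from local neighborhoods as from the whole network. We assume only that the variances and the largest eigenvalue of the concentration matrix are bounded, so the condition number and the correlation length may be arbitrarily large. The answer is decided by the dimension $d$ of the graph, meaning the exponent of its volume growth. If $d\le 4$, the mean squared error of the $k$-hop relaxed marginal likelihood estimator approaches the centralized Cram\'er--Rao bound as $k$ grows, uniformly in the model and in the size of the network. For every $d>4$ and every $k$, there are models on which all $k$-hop estimators miss that bound by a constant factor. On lattices we also determine the number of hops needed to come within a factor $1+\epsilon$ of the bound. It is of order $\log(1/\epsilon)$ in dimension two, $\epsilon^{-1+o(1)}$ in dimension three, and $\exp(\epsilon^{-1/2+o(1)})$ in dimension four. The relaxed marginal likelihood estimator attains each of these rates, and no distributed estimator improves on them.
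\end{abstract}

\section{Introduction}

A Gaussian graphical model (GGM) describes a large collection of variables through a sparse concentration matrix~\cite{lauritzen}. When the graph is known, the global maximum likelihood (GML) estimator of this matrix asymptotically attains the Cram\'er--Rao bound. Computing it requires data from the whole network. This has motivated distributed estimators in which each node uses only the data within a few hops~\cite{wiesel,liu,meng}. The basic statistical question about them is how much accuracy they give up.

Meng, Wei, Wiesel and Hero~\cite{meng} introduced the relaxed maximum marginal likelihood (RMML) estimator, which solves one convex problem in each $k$-hop neighborhood. They proved that it is consistent and that its asymptotic mean squared error (MSE) does not increase with $k$. They also gave a high-dimensional error bound, which grows with the size of the neighborhoods. In their experiments, two hops nearly matched the GML estimator on planar lattices and nearest-neighbor graphs, while a gap remained on small-world graphs. These results leave open whether the gap can be made small with a radius that does not depend on the size of the network, either by RMML or by any other local method.

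We settle this question for graphs of polynomial growth, under the two assumptions used in the high-dimensional analysis of~\cite{meng}: bounded variances and a bounded largest eigenvalue of the concentration matrix. Suppose that balls of radius $r$ contain $O(r^d)$ nodes. We show that a bounded radius always suffices if and only if $d\le4$. The positive half is attained by RMML. The negative half applies to every estimator with limited range, including the non-convex marginal likelihood estimator and any $k$ rounds of message passing. Table~\ref{tab} gives the quantitative results for lattices.

\begin{table}[h]
\centering
\caption{Worst-case relative excess of the MSE over the Cram\'er--Rao bound on $d$-dimensional lattices}
\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c}
$d$ & Any $k$-hop estimator: at least & $k$-hop RMML: at most & Hops needed for excess $\epsilon$\\ \hline
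$2$ & $e^{-Ck}$ & $Ce^{-ck}$ & $\Theta(\log(1/\epsilon))$\\
$3$ & $c/(k\log k)$ & $C(\log k)^{10}/k$ & $\epsilon^{-1+o(1)}$\\
$4$ & $c/(\log k)^2$ & $C(\log\log k)^6/(\log k)^2$ & $\exp(\epsilon^{-1/2+o(1)})$\\
$\ge5$ & $c$ & $C$ & no finite number
\end{tabular}
\end{table}

The closest earlier results are the monotonicity theorems of~\cite{meng} and of Massam and Wang~\cite{massam13}, and the consistency theory of Mizrahi, Denil and de~Freitas~\cite{mizrahi}. None of them bounds the gap as a function of $k$. Besag~\cite{besag} and Jan\v{z}ura~\cite{janzura} compare pseudo-likelihood with likelihood for stationary fields, which have a fixed number of parameters. Koehler, Heckett and Risteski~\cite{koehler} control the efficiency of score matching by the Poincar\'e constant, which for a GGM is the reciprocal of the smallest eigenvalue of the concentration matrix. Decay estimates for inverses of sparse matrices~\cite{demko} also need a lower bound on the spectrum, and our assumptions give none when $d\ge3$. Chen and Sanz-Alonso~\cite{chen} do treat ill-conditioned lattice models by local regression. They obtain convergence rates up to constants, whereas the question here concerns the constant itself.

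Our proofs draw on several ideas from analysis. The low-rank approximation of harmonic functions is in the spirit of Bebendorf and Hackbusch~\cite{bebendorf}, with a variance bound in place of ellipticity. In dimension four we select good scales by pigeonholing, as in Kleiner~\cite{kleiner}, and use a moment estimate of John--Nirenberg type~\cite{john}. In dimension two we use the logarithmic cutoff familiar from proofs of the Mermin--Wagner theorem~\cite{mermin}.

Section~\ref{sec:bkgd} defines the model class and the centralized benchmark. Section~\ref{sec:dist} describes the distributed estimators. Section~\ref{sec:analysis} states and discusses the results, and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\medskip
\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm. The spectral norm is $\|\cdot\|$. The set of nodes within $r$ hops of a node $i$ is $\B(i,r)$, and $\B(\mc Q,r)$ is defined likewise for a set $\mc Q$. Products of graphs are Cartesian products. The \emph{lattice} $[n]^d$ has nearest-neighbor edges. Positive constants $c,C$ may change from line to line. They never depend on $k$, on the sample size, or on the number of nodes.

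\section{Background}\label{sec:bkgd}

\subsection{Gaussian Graphical Models on Graphs of Polynomial Growth}

Let $\G=(V,E)$ be a graph with $p$ nodes. For real $A,d\ge1$, we say that $\G$ has \emph{growth $(A,d)$} if
\[
|\B(i,r)|\le Ar^d\qquad\text{for all } i\in V,\ r\ge1 .
\]
Examples are the lattice $[n]^d$, lattices with longer edges of bounded range, and their subgraphs. All degrees are at most $A-1$.

Let $\Et$ be the set of unordered pairs $\{i,j\}$ that are edges or have $i=j$. Let $\Et(\mc Q)$ consist of those with at least one endpoint in $\mc Q$, so that $|\Et(\mc Q)|\le A|\mc Q|$. We observe $T$ independent copies of a centered Gaussian vector $\x$ with covariance $\Sig=\J^{-1}$, where $\J$ belongs to
\begin{equation}\label{eq:class}
\mc J(\G,\sigma)=\Big\{\J \text{ supported on }\Et\ :\ \mbf 0\prec\J\preceq\I,\ \ \max_i\Sig_{i,i}\le\sigma\Big\}.
\end{equation}
The bound $\J\preceq\I$ only fixes the units. In the notation of~\cite[Theorem 3]{meng}, $\sigma=\overline\kappa\,\overline\sigma$.

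\subsection{The Centralized Benchmark}

For $e\in\Et$, let $\mbf U_e$ be the nonnegative symmetric matrix supported on $e$ with $\|\mbf U_e\|_F=1$. We identify a symmetric matrix $\Del$ supported on $\Et$ with its coordinates $\Delta_e=\langle\Del,\mbf U_e\rangle$. In these coordinates the Fisher information of one sample is $\F/2$, where $\F$ is the matrix of the quadratic form
\[
\F(\Del)=\tfrac12\Var(\x^\top\Del\x)=\tr(\Del\Sig\Del\Sig).
\]
The Cram\'er--Rao bound for $T\,\E\|\Jhat-\J\|_F^2$ is therefore
\[
\CRB(\J)=2\tr\F^{-1}.
\]
Since $\Sig\succeq\I$, we have $\F\succeq\I$. For $e=\{i,i\}$ we have $(\F^{-1})_{e,e}\ge1/\F_{e,e}\ge\sigma^{-2}$. Hence
\begin{equation}\label{eq:crb}
2p/\sigma^2\le\CRB(\J)\le2Ap .
\end{equation}

\section{Distributed Estimation in GGMs}\label{sec:dist}

\subsection{General $k$-hop Estimators}

A \emph{$k$-hop estimator} is a sequence of estimators, indexed by $T$, whose entries at each $e=\{i,j\}\in\Et$ depend only on the samples at the nodes of
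\[
\mc N_e=\B(i,k)\cup\B(j,k).
\]
It may use full knowledge of the graph and unlimited computation. Since such an estimator may be biased, we assess it by the usual local asymptotic risk
\[
\Risk(\Jhat,\J)=\lim_{\delta\downarrow0}\ \liminf_{T\to\infty}\ \sup_{\J'\in\mc J(\G,\sigma),\ \|\J'-\J\|_F\le\delta}T\,\E_{\J'}\|\Jhat-\J'\|_F^2 .
\]

\subsection{The RMML Estimator}

We recall the construction of~\cite{meng}. A node of $\B(i,k)$ is \emph{protected} if all its neighbors lie in $\B(i,k)$. The other nodes of $\B(i,k)$ form the \emph{buffer}. The protected set $\mc P_i$ contains $\B(i,k-1)$. Node $i$ joins all pairs of buffer nodes by edges, computes the maximum likelihood estimate in the resulting GGM on $\B(i,k)$, and reports row $i$. Averaging the entries $(i,j)$ and $(j,i)$ afterwards cannot increase the Frobenius error, so our upper bounds hold with or without that step.

The local likelihood is the conditional likelihood of the protected variables given the buffer, multiplied by an unrestricted Gaussian likelihood for the buffer. The two factors have independently varying parameters, and those of the first are the entries of $\J$ in $\Et(\mc P_i)$. Thus RMML maximizes a conditional likelihood, as was observed for discrete models in~\cite{massam15}.

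For $\mc P\subseteq V$, the conditional Fisher information of $\x_{\mc P}$ given the other variables is $\F^{\mc P}/2$, where
\begin{equation}\label{eq:FP}
\F^{\mc P}(\Del)=\tfrac12\,\E\Var\big(\x^\top\Del\x\mid\x_{V\setminus\mc P}\big).
\end{equation}
This form involves only the coordinates in $\Et(\mc P)$, and we regard $\F^{\mc P}$ as a matrix indexed by them. For $e\in\Et(\mc P)$ put $v_e(\mc P)=((\F^{\mc P})^{-1})_{e,e}$.

\begin{lemma}\label{lem:basic}
Let $\J\in\mc J(\G,\sigma)$ and $\mc P\subseteq V$.
\begin{enumerate}
\item[(a)] $\F^{\mc P}\succeq\I$, so $v_e(\mc P)\le1$.
\item[(b)] If $\mc P'\subseteq\mc P$ and $e\in\Et(\mc P')$, then $v_e(\mc P)\le v_e(\mc P')$. Equality holds if $\mc P'$ is a connected component of $\mc P$.
\item[(c)] If a symmetric matrix $\mbf Y$ is supported on $\mc P\times\mc P$ and agrees with $\mbf U_e$ on $\Et$, then $v_e(\mc P)\le\langle\mbf Y,\J\mbf Y\J\rangle$.
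\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:basic}. Let $\AMSE_k(\J)$ be the expected squared Frobenius norm of the Gaussian limit of $\sqrt T(\Jhat-\J)$ for the $k$-hop RMML estimator. Standard likelihood asymptotics give
\begin{equation}\label{eq:amse}
\AMSE_k(\J)=\sum_{e=\{i,j\}\in\Et}\big(v_e(\mc P_i)+v_e(\mc P_j)\big),\qquad \CRB(\J)=\sum_{e\in\Et}2v_e(V).
\end{equation}

\section{Analysis}\label{sec:analysis}

\subsection{Dimension at Most Four: Local Estimation Is Efficient}

The first theorem bounds the loss of efficiency uniformly over graphs and models.

\begin{theorem}[Uniform efficiency of RMML]\label{thm:upper}
Let $d\le4$. There are $c,C>0$, depending only on $A,d,\sigma$, such that for every graph $\G$ of growth $(A,d)$, every $\J\in\mc J(\G,\sigma)$ and every $k\ge16$,
\[
\frac{\AMSE_k(\J)}{\CRB(\J)}-1\ \le\ C\cdot
\begin{cases}
e^{-ck}, & d\le2,\\[2pt]
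(\log k)^{7+d}\,k^{-\min\{1,\,4-d\}}, & 2<d<4,\\[2pt]
(\log\log k)^6/(\log k)^{2}, & d=4.
\end{cases}
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Because the local problems have bounded size, the conclusion carries over to the high-dimensional regime, with no relation between $p$ and $T$.

\begin{corollary}[High-dimensional MSE]\label{cor:finite}
Let $d\le4$ and $\epsilon>0$. There are $k$ and $T_0$, depending only on $A,d,\sigma,\epsilon$, such that the $k$-hop RMML estimator with entries clipped to $[-1,1]$ satisfies
\[
\E\|\Jhat-\J\|_F^2\le(1+\epsilon)\,\CRB(\J)/T
\]
for all $T\ge T_0$, all graphs $\G$ of growth $(A,d)$ and all $\J\in\mc J(\G,\sigma)$. Moreover, for every $k$ the clipped estimator has $\Risk(\Jhat,\J)\le\AMSE_k(\J)$.
\end{corollary}

The proof is in Appendix~\ref{app:finite}.

\subsection{Lower Bounds for All Distributed Estimators}

The second theorem shows that the restriction $d\le4$ is necessary, and that the rates above are nearly optimal on lattices.

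\begin{theorem}[Limits of $k$-hop estimation]\label{thm:lower}
In each statement below, the constants $A,\sigma_0,c,C$ depend only on $d$, and $k\ge16$ and $\sigma\ge\sigma_0$ are arbitrary.
\begin{enumerate}
\item[(a)] For every real $d>4$, there are a graph $\G$ of growth $(A,d)$ and a model $\J\in\mc J(\G,\sigma)$ such that every $k$-hop estimator has $\Risk(\Jhat,\J)\ge(1+c)\,\CRB(\J)$.
\item[(b)] For every integer $d\ge2$ and every lattice $\G=[n]^d$ with $n\ge Ck$, there is $\J\in\mc J(\G,\sigma)$ such that every $k$-hop estimator satisfies
\[
\frac{\Risk(\Jhat,\J)}{\CRB(\J)}-1\ \ge\
\begin{cases}
e^{-Ck}, & d=2,\\
c/(k\log k), & d=3,\\
c/(\log k)^2, & d=4,\\
c, & d\ge5.
\end{cases}
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Fix $\sigma\ge\sigma_0$. Let $k_d(\epsilon)$ be the least $k$ such that, on every lattice $[n]^d$, some $k$-hop estimator has $\Risk\le(1+\epsilon)\CRB$ throughout the class~\eqref{eq:class}. The three results above immediately give the following.

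\begin{corollary}[Number of hops]
As $\epsilon\to0$,
\[
k_2(\epsilon)=\Theta(\log(1/\epsilon)),\qquad k_3(\epsilon)=\epsilon^{-1+o(1)},\qquad k_4(\epsilon)=\exp\big(\epsilon^{-1/2+o(1)}\big).
\]
For $d\ge5$, $k_d(\epsilon)=\infty$ for all sufficiently small $\epsilon$.
\end{corollary}

\noindent\emph{Remarks:}

1) An informal count explains the number four. What a node misses about a region of radius $r$ is carried by the modes of the field that vary over distances longer than $r$. These correspond to eigenvalues of $\J$ below $r^{-2}$. Each such mode contributes at least $r^2$ to the total variance of the region, which is $O(r^d)$, so there are $O(r^{d-2})$ of them. The sufficient statistics are quadratic, so the missing information lies in a space of dimension $O(r^{2(d-2)})$. The region has about $r^d$ parameters, and $2(d-2)<d$ exactly when $d<4$. At $d=4$, the variance must be shared among the $\log k$ scales below $k$. At some scale the number of modes is then smaller by a factor $\log k$, and its square gives the rate.

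2) Theorem~\ref{thm:upper} does not rest on decay of correlations. For $d=3,4$ and large $\sigma$, the class~\eqref{eq:class} contains the massless free field. It also contains models in which every pair of variables has correlation bounded away from zero (take a single cluster in Lemma~\ref{lem:linked}). For $d\le2$, in contrast, we prove that bounded variances force a bounded condition number.

3) The hard models in Theorem~\ref{thm:lower} are diagonally dominant with nonpositive off-diagonal entries. Some of their edge parameters vanish, but this is inessential. The bound of Lemma~\ref{lem:trees} is continuous in $\J$, so one may add a small multiple of the Laplacian of $\G$.

4) For the variance of the worst single entry, the threshold on lattices lies between dimensions two and three. The proof for $d\le2$ is entrywise. For $d\ge3$, the constructions contain entries whose excess variance is bounded below independently of $k$.

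\section{Conclusion}\label{sec:concl}

Under bounded variances, neighborhoods of bounded radius recover the accuracy of centralized maximum likelihood on all graphs of dimension at most four, and they can fail to do so in every higher dimension. On lattices, the convex relaxation of~\cite{meng} has the best worst-case dependence on the radius among all distributed estimators, up to the lower-order factors in Table~\ref{tab}.

We have not removed those factors, nor determined the optimal rate for non-integer $d$ between two and four. Our constants are too large to quantify the performance at $k=2$. Finally, the hard models are spatially inhomogeneous, and stationary models may behave better in high dimensions.

\appendices

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

\begin{IEEEproof}
The conditional expectation of $\x^\top\Del\x$ given $\x_{V\setminus\mc P}$ is a constant plus $\x^\top\mbf Z\x$, for a symmetric $\mbf Z$ supported on $(V\setminus\mc P)\times(V\setminus\mc P)$. Therefore
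\[
\F^{\mc P}(\Del)=\|\Sig^{1/2}(\Del-\mbf Z)\Sig^{1/2}\|_F^2\ge\|\Del-\mbf Z\|_F^2\ge\sum_{e\in\Et(\mc P)}\Delta_e^2,
\]
which is (a).

Next, $v_e(\mc P)=\sup_{\Del}\{2\Delta_e-\F^{\mc P}(\Del)\}$, where $\Del$ ranges over the symmetric matrices supported on $\Et$. By~\eqref{eq:FP}, $\F^{\mc P}(\Del)$ increases with $\mc P$. This gives the inequality in (b). Distinct components of $\mc P$ are conditionally independent given $\x_{V\setminus\mc P}$ and have disjoint parameter sets. Hence $\F^{\mc P}$ is block diagonal with blocks $\F^{\mc P'}$, which gives the equality.

For (c), the Cauchy--Schwarz inequality yields $\Delta_e^2=\langle\mbf Y,\Del-\mbf Z\rangle^2\le\langle\mbf Y,\J\mbf Y\J\rangle\,\F^{\mc P}(\Del)$. Insert this in the variational formula for $v_e(\mc P)$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

By~\eqref{eq:crb}, it suffices to bound $(\AMSE_k-\CRB)/p$. This quantity is at most $2A$, so we may assume that $k$ is large. We write $L=\log k$.

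\subsection{The Case $d\le2$}

We first show that $\lambda=\lambda_{\min}(\J)$ is bounded below. Let $\mbf u$ be a corresponding eigenvector, scaled so that $u_o=\max_i|u_i|=1$ for some node $o$. For an integer $r\ge2$, put
\[
\chi_i=\Big(1-\frac{\log(1+\dist(o,i))}{\log(1+r)}\Big)_+,\qquad y_i=\chi_iu_i .
\]
Across an edge between distances $s$ and $s+1$ from $o$, $\chi$ changes by at most $1/((1+s)\log(1+r))$. Summing over dyadic shells gives $\sum_{\{i,j\}\in E}(\chi_i-\chi_j)^2\le C/\log r$. By Cauchy--Schwarz, $1=y_o^2\le\Sig_{o,o}\,\mbf y^\top\J\mbf y$. Since $|\J_{i,j}|\le1$,
\[
\frac1\sigma\le\mbf y^\top\J\mbf y=\lambda\sum_iy_i^2-\frac12\sum_{i,j}\J_{i,j}u_iu_j(\chi_i-\chi_j)^2\le\lambda Ar^2+\frac C{\log r}.
\]
Choosing $r$ so that the last term is at most $1/(2\sigma)$ gives $\lambda\ge c$.

The rest is the usual polynomial approximation argument (cf.~\cite{demko}). Fix $e=\{i,j\}\in\Et$. Let $\Pi$ be the projection that sets the entries in $\Et$ to zero, and write $\|\mbf Y\|_{\J}^2=\langle\mbf Y,\J\mbf Y\J\rangle$. Let $\Del$ have coordinates $\Delta_f=(\F^{-1})_{f,e}$, and put $\mbf Y_*=\Sig\Del\Sig$. Then $\mbf Y_*$ agrees with $\mbf U_e$ on $\Et$, $\Pi(\J\mbf Y_*\J)=\mbf0$, and $\|\mbf Y_*\|_{\J}^2=v_e(V)$. Hence every symmetric $\mbf Y$ that agrees with $\mbf U_e$ on $\Et$ satisfies
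\[
\|\mbf Y\|_{\J}^2=v_e(V)+\|\mbf Y-\mbf Y_*\|_{\J}^2 .
\]
Set $\mbf Y_0=\mbf U_e$ and $\mbf Y_{s+1}=\mbf Y_s-\Pi(\J\mbf Y_s\J)$. On the range of $\Pi$, the map $\mbf Y\mapsto\Pi(\J\mbf Y\J)$ is self-adjoint with spectrum in $[\lambda^2,1]$. Since $\|\mbf Y_0-\mbf Y_*\|_{\J}\le\|\mbf U_e\|_{\J}\le1$, we get $\|\mbf Y_s-\mbf Y_*\|_{\J}\le(1-\lambda^2)^s$. The matrix $\mbf Y_{k-2}$ is supported on $\B(i,k-1)\times\B(i,k-1)$. Lemma~\ref{lem:basic}(c) therefore gives
\[
v_e(\mc P_i)-v_e(V)\le(1-\lambda^2)^{2(k-2)},
\]
and~\eqref{eq:amse} completes this case.

\subsection{Reduction to a Dimension Count}

Let $\mc S\subseteq V$ be such that each connected component of $V\setminus\mc S$ has diameter at most $k-1$ in the metric of $\G$. Put $\h=\E[\x\mid\x_{\mc S}]$. Since $(\J\x)_i$ is independent of $(x_j)_{j\ne i}$,
\begin{equation}\label{eq:harm}
(\J\h)_i=0\quad(i\notin\mc S),\qquad \E h_i^2\le\sigma\quad(i\in V).
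\end{equation}
For $\mc Q\subseteq V$, define the \emph{effective dimension}
\[
D(\mc Q)=\inf_{W}\Big\{\dim W+\sum_{\{i,j\}\in\Et(\mc Q)}\ \inf_{\xi\in W}\E(h_ih_j-\xi)^2\Big\},
\]
where $W$ ranges over finite-dimensional spaces of square-integrable random variables. Directly from the definition, $D$ is monotone and subadditive, and $D(\mc Q)\le A|\mc Q|$.

\begin{lemma}\label{lem:sep}
$\AMSE_k-\CRB\le2A|\mc S|+2D(V)$.
\end{lemma}

\begin{IEEEproof}
Let $\mc P=V\setminus\mc S$. If both endpoints of $e=\{i,j\}$ lie in $\mc P$, their component is contained in $\mc P_i\cap\mc P_j$. Lemma~\ref{lem:basic}(b) then bounds $v_e(\mc P_i)$ and $v_e(\mc P_j)$ by $v_e(\mc P)$. At most $A|\mc S|$ parameters remain, and each contributes at most $2$ to $\AMSE_k$. Since $v_e(\mc P)\ge v_e(V)$ on $\Et(\mc P)$, it suffices to prove
\begin{equation}\label{eq:goal}
\sum_{e\in\Et(\mc P)}\big(v_e(\mc P)-v_e(V)\big)\le D(V).
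\end{equation}

By the law of total variance, the principal submatrix of $\F$ on $\Et(\mc P)$ is $\F^{\mc P}+\mbf K$. Here $\mbf K$ is the covariance matrix of the variables $\psi_e=\h^\top\mbf U_e\h/\sqrt2$, each of which equals $h_ih_j$ or $h_i^2/\sqrt2$. A principal submatrix of $\F^{-1}$ dominates the inverse of the corresponding submatrix of $\F$. Put $\mbf X=(\F^{\mc P})^{-1}\preceq\I$ and $\phi(t)=t/(1+t)$. The left side of~\eqref{eq:goal} is then at most
\[
\tr\big[\mbf X-(\mbf X^{-1}+\mbf K)^{-1}\big]
=\tr\big[\mbf X\,\phi(\mbf X^{1/2}\mbf K\mbf X^{1/2})\big]
\le\tr\phi(\mbf K^{1/2}\mbf X\mbf K^{1/2})\le\tr\phi(\mbf K).
\]
Let $\dim W=N$. Since $\phi(t)\le\min\{1,t\}$, the last trace is at most $N$ plus the sum of all but the $N$ largest eigenvalues of $\mbf K$. The matrix $\mbf K$ is dominated by the Gram matrix of the $\psi_e$. By the Eckart--Young theorem, that sum is at most $\sum_e\inf_{\xi\in W}\E(\psi_e-\xi)^2$. Taking the infimum over $W$ proves~\eqref{eq:goal}.
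\end{IEEEproof}

Let $\mbf P_\lambda$ be the spectral projection of $\J$ onto $[0,2\lambda]$, and let $\nu_\lambda(i)=(\mbf P_\lambda)_{i,i}$. Since $\mbf P_\lambda\preceq2\lambda\Sig$,
\begin{equation}\label{eq:nu}
\nu_\lambda(i)\le2\lambda\sigma .
\end{equation}

\begin{lemma}\label{lem:rank}
Let $m\ge1$ be an integer, $t>0$ and $\lambda=(t/m)^2$. If $\mc Q^+=\B(\mc Q,m+1)$ is disjoint from $\mc S$, then
\[
D(\mc Q)\le4\Big(\sum_{i\in\mc Q^+}\nu_\lambda(i)\Big)^2+48A\sigma^2e^{-4t}|\mc Q^+| .
\]
\end{lemma}

\begin{IEEEproof}
If $\lambda\ge1$, then $\nu_\lambda\equiv1$ and the bound is trivial. Assume $\lambda<1$. Let $\mbf M$ be the principal submatrix of $\J$ on $\mc Q^+$, and let $\mbf g=\h_{\mc Q^+}$. By~\eqref{eq:harm} and induction, $\mbf M^s\mbf g$ vanishes on $\B(\mc Q,m+1-s)$ for $1\le s\le m$. Hence every polynomial $w$ of degree $m$ with $w(0)=1$ satisfies
\begin{equation}\label{eq:reprod}
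h_i=(w(\mbf M)\mbf g)_i\qquad\text{for } i\in\B(\mc Q,1).
\end{equation}
Take for $w$ the Chebyshev polynomial of the interval $[\lambda,1]$, normalized at $0$. On that interval,
\[
|w|\le2\Big(\frac{1-\sqrt\lambda}{1+\sqrt\lambda}\Big)^m\le2e^{-2t}.
\]

Let $\mbf u_1,\dots,\mbf u_N$ be an orthonormal basis of eigenvectors for the eigenvalues of $\mbf M$ that are at most $\lambda$. Extended by zero, each satisfies $\lambda\ge\mbf u^\top\J\mbf u\ge2\lambda(1-\mbf u^\top\mbf P_\lambda\mbf u)$, so $\mbf u^\top\mbf P_\lambda\mbf u\ge1/2$. Summing gives
\[
N\le2\sum_{i\in\mc Q^+}\nu_\lambda(i).
\]

Let $h_i'$ be the $L^2$ projection of $h_i$ on the span of the $N$ variables $\mbf u_l^\top\mbf g$, and put $\delta_i=\E(h_i-h_i')^2$. By~\eqref{eq:reprod},
\[
\sum_{i\in\B(\mc Q,1)}\delta_i\le4e^{-4t}\,\E\|\mbf g\|^2\le4e^{-4t}\sigma|\mc Q^+| .
\]
The products $h_i'h_j'$ lie in a space of dimension at most $N^2$. Write $h_ih_j-h_i'h_j'=(h_i-h_i')h_j+h_i'(h_j-h_j')$. Centered jointly Gaussian variables satisfy $\E\xi^2\eta^2\le3\,\E\xi^2\,\E\eta^2$, so $\E(h_ih_j-h_i'h_j')^2\le6\sigma(\delta_i+\delta_j)$. In the sum over $\Et(\mc Q)$, each $\delta_i$ occurs at most $2A$ times. The lemma follows.
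\end{IEEEproof}

We choose $\mc S$ using the random partitions of~\cite{ckr}. By~\cite[Lemma 3.1]{mendel}, for every $R>0$ a finite metric space has a random partition into cells of diameter at most $R$ such that, for $0<r\le R/8$, the ball $\B(i,r)$ lies in one cell with probability at least $(|\B(i,R/8)|/|\B(i,R)|)^{16r/R}$. Applying this to each component of $\G$, we get for $R\ge1$
\begin{equation}\label{eq:pad}
\Pr\{\B(i,r)\text{ meets two cells}\}\le\frac{16r}R\log(AR^d),\qquad 0<r\le R/8 .
\end{equation}
Take $R=k-1$, and let $\mc S$ consist of the nodes that have a neighbor in another cell. Each component of $V\setminus\mc S$ lies in one cell, as required. With $\rho(i)=\dist(i,\mc S)$,
\begin{equation}\label{eq:rho}
\Pr\{\rho(i)\le r\}\le C(r+1)L/k\qquad\text{for all } r\ge0 .
\end{equation}
In the next two subsections, $\E$ is the expectation over random partitions. Since $\E|\mc S|\le CpL/k$, Lemma~\ref{lem:sep} leaves only $\E D(V)$ to be bounded.

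\subsection{The Case $2<d<4$}

Let $m$ range over the powers of two in $[1,k]$. Put $\mc X_m=\{i:m+1<\rho(i)\le2m+1\}$, omitting the upper restriction for the largest $m$. These sets and $\{\rho\le2\}$ partition $V$. The set $\B(\mc X_m,m+1)$ avoids $\mc S$, and by~\eqref{eq:rho} its expected size is at most $CpmL/k$. For the largest $m$ this bound is trivial.

Fix $\mc S$ and $m$. Draw $\lceil\log_2k\rceil$ further independent partitions with $R=C_1mL$. By~\eqref{eq:pad}, if $C_1$ is large, each of them contains a given ball $\B(i,m+1)$ in one cell with probability at least $1/2$. For a cell of one of these partitions, let $\mc Q$ be the set of $i\in\mc X_m$ such that $\B(i,m+1)$ lies in that cell. Then $\mc Q^+$ lies in the cell, so $|\mc Q^+|\le C(mL)^d$. Lemma~\ref{lem:rank} with $t=L$, together with~\eqref{eq:nu}, gives
\[
D(\mc Q)\le C\big(L^4m^{-4}|\mc Q^+|+k^{-4}\big)|\mc Q^+|\le CL^{4+d}m^{d-4}|\mc Q^+| .
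\]
Within one partition, the sets $\mc Q^+$ are disjoint subsets of $\B(\mc X_m,m+1)$. A node of $\mc X_m$ belongs to no $\mc Q$ with probability at most $1/k$. Subadditivity therefore yields
\[
\E D(V)\le\frac{CpL}k+C\sum_mL\cdot L^{4+d}m^{d-4}\cdot\frac{pmL}k\le Cp\,L^{7+d}\,k^{-\min\{1,4-d\}} .
\]

\subsection{The Case $d=4$}

Here~\eqref{eq:nu} gives no gain, and we let the scale depend on the node. Put $t=\log L$. For $s\in[n]$, put $r_s=16^s$ and $\lambda_s=(t/r_s)^2$, where $n$ is the largest integer with $4r_n\le\sqrt k$. Thus $n\ge cL$. Define
\[
b_s(j)=\frac{\nu_{\lambda_s}(j)}{\lambda_s},\qquad
a_s(i)=\frac1{|\B(i,16r_s)|}\sum_{j\in\B(i,4r_s)}b_s(j),\qquad a(i)=\sum_{s=1}^na_s(i).
\]
For $\mu>0$, the sum of $1/\lambda_s$ over those $s$ with $2\lambda_s\ge\mu$ is at most $4/\mu$. The spectral theorem then strengthens~\eqref{eq:nu} to
\begin{equation}\label{eq:budget}
\sum_sb_s(j)\le4\Sig_{j,j}\le4\sigma .
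\end{equation}

\emph{Step 1: $a(i)$ is rarely large.} We claim that for every integer $q\ge1$,
\begin{equation}\label{eq:moment}
\sum_ia(i)^q\le q!\,(4\sigma)^q\,p .
\end{equation}
Expanding and ordering the scales bounds the left side by
\[
q!\sum_{s_1\le\dots\le s_q}\ \sum_{j_0,\dots,j_q}\ \prod_{l=1}^qb_{s_l}(j_l)\,\frac{\mbf 1\{j_l\in\B(j_0,4r_{s_l})\}}{|\B(j_0,16r_{s_l})|}.
\]
In a nonzero term, $j_{l-1}\in\B(j_l,8r_{s_l})\subseteq\B(j_0,16r_{s_l})$ for every $l$. So the product is at most
\[
\prod_{l=1}^qb_{s_l}(j_l)\,\frac{\mbf 1\{j_{l-1}\in\B(j_l,8r_{s_l})\}}{|\B(j_l,8r_{s_l})|}.
\]
Now drop the ordering of the scales, and sum in the order $j_0,s_1,j_1,s_2,\dots,s_q,j_q$. Each sum over $j_{l-1}$ gives $1$, each sum over $s_l$ gives at most $4\sigma$ by~\eqref{eq:budget}, and the sum over $j_q$ gives $p$. This proves~\eqref{eq:moment}. It follows that $\sum_ie^{a(i)/(8\sigma)}\le2p$. Hence at most $2p/L^2$ nodes have $a(i)>16\sigma t$.

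\emph{Step 2: choice of scale.} Call $i$ \emph{good} if $a(i)\le16\sigma t$ and $\rho(i)>\sqrt k$. The ratios $|\B(i,16r_s)|/|\B(i,r_s)|$, $s\in[n]$, are at least $1$, and their product is at most $A\,16^{4n+4}\le(16^8A)^n$. So at least $n/2$ of them are at most $(16^8A)^2$. If $i$ is good, one of these scales $s$ has $a_s(i)\le32\sigma t/n$. Write $r=r(i)$ for the corresponding $r_s$.

Apply Lemma~\ref{lem:rank} with $\mc Q=\B(i,2r)$ and $m=r$. The set $\mc Q^+\subseteq\B(i,4r)$ avoids $\mc S$. Using both $|\B(i,16r)|\le Cr^4$ and $|\B(i,16r)|\le C|\B(i,r)|$, we obtain
\begin{equation}\label{eq:ball}
D(\B(i,2r))\le\frac{4t^4}{r^4}\,a_s(i)^2\,|\B(i,16r)|^2+CL^{-4}|\B(i,4r)|\le\frac{Ct^6}{L^2}\,|\B(i,r)| .
\end{equation}

\emph{Step 3: covering.} Go through the good nodes in order of decreasing $r(i)$, and keep $i$ if $\B(i,r(i))$ is disjoint from the balls already kept. The kept balls have total size at most $p$, and their doubles $\B(i,2r(i))$ cover all good nodes. By~\eqref{eq:ball}, Step~1 and~\eqref{eq:rho},
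\[
\E D(V)\le Cp\Big(\frac{t^6}{L^2}+\frac1{L^2}+\frac L{\sqrt k}\Big)\le Cp\,\frac{(\log\log k)^6}{(\log k)^2}.
\]
This completes the proof of Theorem~\ref{thm:upper}.\hfill$\blacksquare$

\section{Proof of Corollary~\ref{cor:finite}}\label{app:finite}

\begin{IEEEproof}
Let $C_k$ denote constants depending only on $k,A,d,\sigma$. Each local covariance matrix has dimension at most $Ak^d$ and spectrum in $[1,\sigma Ak^d]$, and only finitely many local sparsity patterns occur. For each pattern, the maximum likelihood estimate is a smooth function of a positive definite sample covariance, by the implicit function theorem. For $T\ge Ak^d$ it is therefore almost surely defined.

Let $\eta$ be the spectral norm of the error in a local sample covariance, so that $\E\eta^4\le C_k/T^2$. On the event $\eta\le1/2$, the error in each reported entry equals its linearization plus a remainder of size at most $C_k\eta^2$, by compactness. The second moment of the linearization is exactly $1/T$ times the asymptotic variance. The complementary event has probability at most $C_k/T^2$. Since $|\J_{i,j}|\le1$, clipping never increases an error, and it bounds each error by $2$. Summing over the entries,
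\[
T\,\E\|\Jhat-\J\|_F^2\le\AMSE_k(\J)+C_k\,p/\sqrt T
\]
uniformly on $\mc J(\G,\sigma)$. The first claim follows from Theorem~\ref{thm:upper} and~\eqref{eq:crb}. The second follows from the continuity of $\AMSE_k$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Reduction to a Packing Problem}

We first show that every $k$-hop estimator pays for the long-range entries of $\F^{-1}$.

\begin{lemma}\label{lem:trees}
If $\lambda_{\max}(\J)<1$ and $\max_i\Sig_{i,i}<\sigma$, then every $k$-hop estimator satisfies
\[
\Risk(\Jhat,\J)\ge\CRB(\J)+2\sum_{e\in\Et}\ \sum_{f\in\Et(V\setminus\mc N_e)}\big((\F^{-1})_{e,f}\big)^2 .
\]
\end{lemma}

\begin{IEEEproof}
We may assume that $\Jhat$ is symmetric. Fix $e$, and let $\Del$ have coordinates $\Delta_f=(\F^{-1})_{f,e}$. Then $\Delta_e=\F(\Del)=v$, where $v=v_e(V)$. The score of a marginal is the conditional expectation of the full score. Hence the Fisher information of $\x_{\mc N_e}$ in the direction $\Del$ is
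\[
I(\J)=\tfrac12(v-\ell),\qquad\text{where}\quad \ell=\F^{V\setminus\mc N_e}(\Del)\ge\sum_{f\in\Et(V\setminus\mc N_e)}\Delta_f^2
\]
by Lemma~\ref{lem:basic}(a).

Let $\pi$ be a smooth prior with finite Fisher information, compactly supported in the $\delta$-ball around $\J$ and the same for all $e$. For small $\delta$ this ball lies in $\mc J(\G,\sigma)$. The van Trees inequality~\cite{gill} in the fixed direction $\Del$ bounds the Bayes MSE of coordinate $e$ from below by
\[
\frac{\Delta_e^2}{T\int I(\J')\,d\pi(\J')+I_\pi},
\]
where $I_\pi<\infty$ is the information of the prior in that direction. Multiply by $T$, let $T\to\infty$, and then let $\delta\to0$. The limit is $2v^2/(v-\ell)\ge2v+2\ell$. Summing over $e$ proves the lemma, since the maximal risk dominates the Bayes risk.
\end{IEEEproof}

For a function $f$ on a set $\mc C$ of nodes, let $\mc E(f)$ be the sum of $(f_i-f_j)^2$ over the edges inside $\mc C$. The \emph{resistance diameter} of $\mc C$ is the least $R$ such that $(f_i-f_j)^2\le R\,\mc E(f)$ for all $f$ and all $i,j\in\mc C$. Equivalently, it is the largest effective resistance between two nodes of the induced subgraph. We call two disjoint sets \emph{$(k,b)$-linked} if they are joined by at most $b$ edges, and these edges split into two nonempty groups at distance greater than $k$ from each other.

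\begin{lemma}\label{lem:linked}
Let $\G$ have growth $(A,d)$. Suppose that $V$ is partitioned into sets, called clusters, of resistance diameter at most $R$, and that $N$ pairs of clusters are $(k,b)$-linked. For $\sigma>2A(1+R)$, there is $\J\in\mc J(\G,\sigma)$ such that every $k$-hop estimator has
\[
\Risk(\Jhat,\J)\ge(1+cN/p)\,\CRB(\J),
\]
where $c>0$ depends only on $A,R,b$.
\end{lemma}

\begin{IEEEproof}
Let $\J$ be block diagonal, with block $(\mbf L+\mbf e_o\mbf e_o^\top)/(2A)$ on each cluster. Here $\mbf L$ is the Laplacian of the cluster, and $\mbf e_o$ is the indicator vector of one of its nodes. Then $\lambda_{\max}(\J)<1$. The inverse of the block is $2A(\mbf 1\mbf 1^\top+\mbf G)$, where $\mbf G$ is the Green function of the cluster grounded at $o$. The entries of $\mbf G$ lie in $[0,R]$. So all covariances within a cluster lie in $[1,\sigma_1]$, where $\sigma_1=2A(1+R)$.

Let $e=\{i,j\}$ join two clusters. Since distinct clusters are independent, $\F_{e,f}=0$ unless $f=\{i',j'\}$ joins the same two clusters. In that case $\F_{e,f}=\Sig_{i,i'}\Sig_{j,j'}$, where $i'$ is in the cluster of $i$. Thus $\F$ is block diagonal, and each linked pair has its own block $\Ph$. Partition $\Ph$ according to the two groups of edges. Then
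\[
\Ph_{12}=-\Ph_{11}\,(\Ph^{-1})_{12}\,\big((\Ph^{-1})_{22}\big)^{-1}.
\]
The last factor is a Schur complement and has norm at most $\|\Ph\|$. Hence
\begin{equation}\label{eq:block}
\|(\Ph^{-1})_{12}\|_F\ge\|\Ph_{12}\|_F/\|\Ph\|^2 .
\end{equation}
The right side is at least $(b\sigma_1^2)^{-2}$. All entries of $(\Ph^{-1})_{12}$ appear in the sum of Lemma~\ref{lem:trees}, and~\eqref{eq:crb} finishes the proof.
\end{IEEEproof}

We use the following standard bounds~\cite[Ch.~2]{lyons}. The resistance diameter of a connected graph is at most its diameter. That of the square $[n]^2$ is at most $C\log n$. That of the cube $[n]^d$, $d\ge3$, is at most a constant depending on $d$.

We also use an averaging inequality. Write $\bar f_{\mc U}$ for the mean of $f$ over $\mc U$. Suppose that the domain of $f$ contains a product $\mc H\times\mc W$, where $\mc H$ has resistance diameter $R$. For nonempty $\mc U,\mc U'\subseteq\mc H$, Jensen's inequality over the $|\mc W|$ disjoint copies of $\mc H$ gives
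\begin{equation}\label{eq:avg}
\big(\bar f_{\mc U\times\mc W}-\bar f_{\mc U'\times\mc W}\big)^2\le\frac R{|\mc W|}\,\mc E(f).
\end{equation}

\subsection{Proof of Part (a)}

Let $M\ge3$ be odd. The Vicsek graph $\mc V_m$ is the subgraph of $\{0,\dots,M^m-1\}^2$ induced by the points for which, in every base-$M$ position, at least one of the two digits equals $(M-1)/2$. It has $(2M-1)^m$ nodes. It contains its central row and column, and these pass through the centers of its $2M-1$ copies of $\mc V_{m-1}$. By induction every node is within $M^m$ hops of the center. A ball of radius $M^s$ meets at most nine copies of $\mc V_s$, so $\mc V_m$ has growth $(C,\alpha)$ with $\alpha=\log(2M-1)/\log M$. Fix $M$ so large that $2\alpha+2\le d$.

We claim that $\mc H=\mc V_m\times[(M+1)^m]$ has bounded resistance diameter. Given a node, take the nested copies $\mc V_0\subset\dots\subset\mc V_m$ containing its first coordinate. Take also nested intervals $\mc W_0\subset\dots\subset\mc W_m$ containing its second coordinate, with $|\mc W_s|=(M+1)^s$. Pass from $\mc V_s\times\mc W_s$ to $\mc V_{s+1}\times\mc W_s$, and then to $\mc V_{s+1}\times\mc W_{s+1}$. By~\eqref{eq:avg}, the squared changes in the mean of $f$ are at most
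\[
\frac{2M^{s+1}}{(M+1)^s}\,\mc E(f)\qquad\text{and}\qquad\Big(\frac{M+1}{2M-1}\Big)^{s+1}\mc E(f).
\]
Both decay geometrically. So every value of $f$ is within $C\sqrt{\mc E(f)}$ of $\bar f_{\mc H}$, which proves the claim.

The graph $\G=\mc H\times\mc H\times[2]$ has growth $(A,d)$ with $A$ independent of $m$. Partition it into the clusters
\[
\mc C_u=(\mc H\times\{u\}\times\{1\})\cup(\{u\}\times\mc H\times\{2\}),\qquad u\in\mc H .
\]
Each consists of two copies of $\mc H$ joined by an edge, and so has bounded resistance diameter. If $\dist(u,u')>k$, exactly two edges join $\mc C_u$ to $\mc C_{u'}$. They are the edges between the two layers at $(u,u')$ and at $(u',u)$, and their distance exceeds $k$. For large $m$ there are at least $|\mc H|^2/4=p/8$ such pairs. Lemma~\ref{lem:linked} proves (a).

\subsection{Proof of Part (b) for $d=2$}

In the rectangle $[k+2]\times[3]$, take two clusters. One is the bottom row. The other is the top row together with the two ends of the middle row. Both are paths. They are joined only at their ends, by two edges at distance $k+1$. Pack $cp/k$ disjoint rectangles into the lattice, and make every unused node a cluster by itself.

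On each cluster use the block $(\mbf L+\I)/6$, so that $\lambda_{\max}(\J)<1$ and $\Sig\preceq6\I$. For a path on $l$ nodes, the entry of $(\mbf L+\I)^{-1}$ between the two ends is $1/\det(\mbf L+\I)$, which is at least $3^{-l}$ by Hadamard's inequality. As in Lemma~\ref{lem:linked}, each rectangle gives a $2\times2$ block $\Ph$ of $\F$. Its entries are at most $36$, and $\Ph_{12}\ge3^{-2k-6}$. Now~\eqref{eq:block}, Lemma~\ref{lem:trees} and~\eqref{eq:crb} give the bound $e^{-Ck}$.

\subsection{Proof of Part (b) for $d\ge3$}

In three or more dimensions, overlapping sets can be pulled apart at a bounded cost in volume. The next lemma does this, and also turns one meeting point of two sets into two distant contacts.

\begin{lemma}\label{lem:route}
Fix $d\ge3$, $b$ and $R$. Consider an indexed family of subsets of $[n]^d$. Suppose that each member has resistance diameter at most $R$ and meets the hyperplane $\{z_1=z_2\}$, and that each site lies in at most $b$ members. Suppose also that each of $N$ sites in $\{z_1-z_2>k\}$ is assigned a pair of members containing it, with different sites receiving different pairs. Then $[Mn]^d$ has a partition into clusters of resistance diameter at most $R'$ with at least $N$ pairs that are $(k,b')$-linked. The constants $M,R',b'$ depend only on $d,b,R$.
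\end{lemma}

\begin{IEEEproof}
Discard the members that belong to no assigned pair. Let $\tau$ exchange the first two coordinates, and replace each member $\mc C$ by $\mc C\cup\tau\mc C$. The two halves share a site, so the resistance diameter is at most $4R$. Each site now lies in at most $2b$ members.

Form an auxiliary graph whose vertices are the pairs $(z,\mc C)$ with $z\in\mc C$. Join $(z,\mc C)$ to $(z',\mc C)$ by a \emph{wire} when $z$ and $z'$ are adjacent. If $\{\mc C,\mc C'\}$ is assigned to $z$, add a \emph{bridge} from $(z,\mc C)$ to $(z,\mc C')$, and another from $(\tau z,\mc C)$ to $(\tau z,\mc C')$. No two bridges share an endpoint.

Choose $2b$ points in each cube $z+(-\frac34,-\frac14)^d$, with period $7$ in every coordinate and otherwise in general position. This choice depends only on $d$ and $b$. Any four of the points whose sites have pairwise $\ell_\infty$ distances below $7$ are affinely independent. Place the vertices $(z,\mc C)$ at distinct points of the cube of $z$, and draw the wires and bridges as straight segments. Segments without a common endpoint are then disjoint. By periodicity, their $\ell_\infty$ distance is at least some $\delta(d,b)>0$.

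Scale the drawing by an integer $M\ge\max\{8,4/\delta\}$. The \emph{tube} of a segment is the set of lattice points within $\ell_\infty$ distance $1$ of it. Tubes are connected subsets of $[Mn]^d$ of bounded size and bounded overlap. Tubes of segments without a common endpoint neither meet nor are adjacent. Let $\widehat{\mc C}$ be the union of the tubes of the wires of $\mc C$. In the tube of each bridge, take a shortest path between the two sets $\widehat{\mc C}$ and $\widehat{\mc C}'$ that it joins, and add the interior of this path to one of them. The resulting sets are disjoint. Make every remaining site a cluster by itself.

Given $f$ on $\widehat{\mc C}$, define a function on $\mc C$ by evaluating $f$ at a lattice point nearest to each scaled vertex. Its energy is at most $C\mc E(f)$, because tubes have bounded size and overlap. Every site of $\widehat{\mc C}$ is joined to one of these lattice points by a path of bounded length in $\widehat{\mc C}$. Hence the resistance diameter of $\widehat{\mc C}$ is bounded.

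Finally, let $\{\mc C,\mc C'\}$ be assigned to $z$. Every edge between $\widehat{\mc C}$ and $\widehat{\mc C}'$ has an endpoint in the tube of one of their two bridges, and each bridge supplies at least one such edge. The two groups of edges have bounded size. Their distance is at least $M(z_1-z_2-\frac12)-4>k$.
\end{IEEEproof}

In each case below we construct such a family in a box of side $n$, with $8k\le n\le Ck$ and with $b$ and $R$ bounded. The region $\{z_1-z_2>k\}$ contains at least a quarter of that box. In any lattice of side at least $Mn$, disjoint copies of $[Mn]^d$ cover a fraction at least $2^{-d}$ of the nodes. Lemmas~\ref{lem:route} and~\ref{lem:linked} then give a relative excess of at least $cN/n^d$.

\emph{Dimension three.} Let $n$ be a power of four, and let $w$ be a power of two with $\log n\le w<2\log n$. Partition $[n]^3$ into slabs $[n]\times\mc I\times[n]$, where $\mc I$ is an interval of length $w$. Partition it also into columns $\mc I'\times[n]\times\mc I''$, where $\mc I'$ and $\mc I''$ are intervals of length $\sqrt n$. The family consists of all slabs and all columns.

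Each site of a slab lies in a cube of side $w$ inside the slab, and the value of $f$ at the site is within $C\sqrt{\mc E(f)}$ of the mean over the cube. By~\eqref{eq:avg}, the means over two such cubes differ by at most $C\sqrt{\mc E(f)\log n/w}$. So slabs have bounded resistance diameter. The same argument applies to a column, which consists of $n$ parallel paths of $n$ nodes.

The intersections of a slab with a column are boxes of volume $wn$ that tile $[n]^3$. In each box that meets $\{z_1-z_2>k\}$, choose one site of that region. This gives $N/n^3\ge1/(4wn)\ge c/(k\log k)$.

\emph{Dimension four.} Let $n$ and $w$ be powers of two with $\log n\le w^2<4\log n$. Partition $[n]$ into intervals of length $w$. For all pairs $\mc I,\mc I'$ of these intervals, take the sets
\[
[n]\times\mc I\times[n]\times\mc I'\qquad\text{and}\qquad\mc I\times[n]\times\mc I'\times[n].
\]
Each consists of $w^2$ parallel squares, and has bounded resistance diameter by the preceding argument. The intersections of a set of the first kind with one of the second kind are cubes of volume $w^4$ that tile $[n]^4$. Thus $N/n^4\ge1/(4w^4)\ge c/(\log k)^2$.

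\emph{Dimension five and higher.} We use sets of dimension $5/2$, built from a hierarchy of intervals. An interval of level $0$ is a single point, and it counts as its own \emph{track}, labeled by the empty word. For $s\ge1$, an interval of level $s$ is the concatenation of
\begin{itemize}
\item sixteen intervals of level $s-1$, labeled by $(\alpha_s,\beta_s)\in[4]^2$, and
\item $4^s$ tracks of $2^s$ points each, labeled by the words in $[4]^s$.
\end{itemize}
Its length satisfies $n_s=16n_{s-1}+8^s$, so $16^s\le n_s<2\cdot16^s$. Take $[n]$ to be an interval of level $m$. The tracks of all levels partition $[n]$. An interval $Z$ of level $s$ has an address $(\alpha_j,\beta_j)_{j>s}$, and a parent $Z^\uparrow$ if $s<m$.

Fix $a\in[4]^m$. Say that $Z$ \emph{matches} $a$ if $\alpha_j=a_j$ for all $j>s$. For any interval $Y$ of level $s$, let $Y[a]$ be its track labeled $(a_1,\dots,a_s)$. Let $\mc T_a\subseteq[n]^2$ be the union of the \emph{bars}
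\[
Y\times Z[a]\quad(0\le s\le m)\qquad\text{and}\qquad Y[a]\times Z^\uparrow\quad(0\le s<m),
\]
where $Y$ and $Z$ have level $s$ and $Z$ matches $a$. These sets have three properties.

(i) If $y$ and $z$ are intervals of level $0$, then $(y,z)\in\mc T_a$ for $a=(\alpha_j(z))_{j\le m}$. Indeed, this point is a bar of level $0$.

(ii) Each point $(y,z)$ lies in $\mc T_a$ for at most five words $a$. For a bar of the first kind, the track containing $z$ determines $s$, $Z$ and $a_1,\dots,a_s$, and hence all of $a$. For a bar of the second kind, the track containing $y$ determines $s$ and $a_1,\dots,a_s$. Then $z$ determines $Z^\uparrow$, so only $a_{s+1}$ is free.

(iii) The set $\mc T_a\times[n]$ has bounded resistance diameter. To see this, fix a site $(y,z,u)$. A bar containing $(y,z)$ is the first or second term of a chain
\[
Y\times Z[a],\quad Y[a]\times Z^\uparrow,\quad Y^\uparrow\times Z^\uparrow[a],\quad\dots
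\]
that ends at the unique bar of level $m$. We follow the chain from that term on. Choose nested intervals $\mc W_0\subset\dots\subset\mc W_m=[n]$ containing $u$, with $|\mc W_s|=n_s$. Multiply a bar of level $s$ by $\mc W_s$ if it is of the first kind, and by $\mc W_{s+1}$ if it is of the second. The result is a slab of $2^s$ parallel squares of side at most $2\cdot16^{s+1}$. Consecutive slabs intersect in a box that spans the full thickness of both. By~\eqref{eq:avg}, the means of $f$ over two full-thickness boxes in a slab of level $s$ differ by at most
\[
C\sqrt{(s+1)2^{-s}\,\mc E(f)},
\]
which is summable in $s$. The value $f(y,z,u)$ is within $C\sqrt{\mc E(f)}$ of the mean over a full-thickness cube containing the site in the first slab. So every value of $f$ is within $C\sqrt{\mc E(f)}$ of the mean over the last slab, which does not depend on the site. This proves (iii).

Define $\mc T'_a$ in the same way, with $\beta_j$ in place of $\alpha_j$. Our family in $[n]^d$ consists of all sets of the two forms
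\begin{align*}
&\{z:\ z_1\in[n],\ (z_3,z_5)\in\mc T_a,\ \text{all other coordinates fixed}\},\\
&\{z:\ z_2\in[n],\ (z_4,z_5)\in\mc T'_{a'},\ \text{all other coordinates fixed}\}.
\end{align*}
They meet $\{z_1=z_2\}$. They have bounded resistance diameter by (iii), and each site lies in at most ten of them by (ii).

Suppose that $z_3,z_4,z_5$ are intervals of level $0$. By (i), $z$ lies in a set of the first form with $a=(\alpha_j(z_5))_j$, and in a set of the second form with $a'=(\beta_j(z_5))_j$. This pair determines $z$: the words $a,a'$ give $z_5$, and every other coordinate is fixed in one of the two sets. More than half of the points of $[n]$ are intervals of level $0$. Therefore $N/n^d\ge\frac14\cdot\frac18$, and Theorem~\ref{thm:lower} is proved.\hfill$\blacksquare$

\end{document}
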